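# The Logarithmic Loss in Min-Max Information Theoretic Clustering Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ centers for $n$ distributions on $d$ symbols so as to minimize the largest Kullback-Leibler (KL) divergence from an input to its best center. Chaudhuri and McGregor gave an $O(\log d)$-approximation for this problem and proved a hardness factor of about $3.32$. We show that their dependence on $d$ is optimal. For an absolute constant $c>0$, no polynomial-time algorithm has ratio $c\log d$, unless NP has randomized quasi-polynomial-time algorithms. Every constant ratio is ruled out already if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

We also show that the time needed to avoid this loss is doubly exponential in $d$. An absolute constant ratio can be achieved in time $2^{2^{O(d\log d)}}\mathrm{poly}(n)$. Under the randomized Exponential Time Hypothesis, ratio $o(\log d)$ cannot be achieved in time $2^{2^{d^{1-\delta}}}\mathrm{poly}(n)$ for any $\delta>0$.

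## 1 Introduction

For distributions $p,c$ on $[d]$, let $\mathrm{KL}(p,c)=\sum_i p_i\ln(p_i/c_i)$. An instance of $\mathrm{MMC}_{\mathrm{KL}}$ (minimum maximum cost) consists of distributions $p^1,\dots,p^n$ and an integer $k$. We may choose arbitrary distributions $c^1,\dots,c^k$, and we pay

$$\max_{j\in[n]}\ \min_{i\in[k]}\ \mathrm{KL}(p^j,c^i).$$

In coding terms, $n$ sources share $k$ codes and we minimize the worst redundancy.

Chaudhuri and McGregor [3] approximate this problem within $O(\min(\log n,\log d))$. They cluster with respect to the Jensen-Shannon divergence, which is the square of a metric, and lose a logarithm when they return to KL. We ask whether some other algorithm could avoid the factor $\log d$.

**Why the alphabet size?** A large collection of sources often shares a modest alphabet, and then $\log d$ is the relevant term. When $d$ is small one can also afford time exponential in $d$, which is enough to search a fine net of the simplex. Our lower bound applies to such algorithms too.

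**Why is a lower bound difficult?** If centers must be input points, a reduction from set cover can dictate which clusters are available, and no finite ratio is achievable unless $\mathrm P=\mathrm{NP}$ [3]. With unrestricted centers this control is lost. Any $t$ centers can be averaged at an additive cost of $\ln t$, and a center may combine pieces of many intended clusters. Nor can we rely on Euclidean instances, since every squared metric admits a $4$-approximation [8]. We need a family of distributions for which all cheap clusters can be classified.

### 1.1 Prior Work on KL-Clustering

**Maximum cost:** The hardness factor $1.822^2\approx3.32$ in [3] comes from placing the planar instances of Feder and Greene [7] near the middle of the simplex. Ackermann, Blömer and Sohler [1] extend such results to other Bregman divergences. We know of no published superconstant lower bound for $\mathrm{MMC}_{\mathrm{KL}}$. The $\log^* n$ hardness of asymmetric $k$-center [4] concerns arbitrary directed metrics with a given set of centers.

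**Total cost:** Minimizing the sum of the divergences admits an $O(\log n)$-approximation [3] and is APX-hard [5]. We prove nothing new about that objective.

**Structured covering:** Cohen-Addad, Karthik and Lee [6] relate clustering in $\ell_p$ to covering problems on geometrically structured set systems. A recent preprint [16] uses hypergraph vertex cover to rule out constant ratios for hitting lines. Our proof also passes through a system of lines, designed so that it controls KL-balls.

### 1.2 Our Contributions

1. *Rigid Families of Distributions:* From a random linear code we build a system of points and lines, and we attach a distribution to each line. The lines through a point form a cheap cluster. Conversely, any cluster that costs at most a logarithmic factor more consists of the lines through a few points, with few exceptions (Lemma 6).

2. *Small Alphabets:* We give an algorithm with an absolute constant ratio that runs in time $2^{2^{O(d\log d)}}\mathrm{poly}(n)$ (Theorem 7). Hence a lower bound of order $\log d$ must let $d$ grow.

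3. *Hardness Results:* In polynomial time, no constant ratio is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The best ratio as a function of $d$ is $\Theta(\log d)$, unless NP has randomized quasi-polynomial-time algorithms. Under the randomized Exponential Time Hypothesis (ETH), the exponent $O(d\log d)$ above cannot be lowered to $d^{1-\delta}$ (Theorem 8).

Our reductions are randomized. In terms of $n$ alone they give only $\Omega(\log\log n)$, so they do not settle the $\log n$ term of [3].

We borrow several techniques. Lemma 3 is a weighted form of Karger's contraction argument [10], which Khanna, Putterman and Sudan [11] adapted to codes. Lemma 4 uses union bounds over independent codewords, following Zyablov and Pinsker [15]. Section 4.2 adapts the sampling construction of containers, and its use against random choices, from Saxton and Thomason [14]. The algorithm uses the shifting technique of Hochbaum and Maass [9].

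**Notation:** We write $\lg$ for $\log_2$ and $\Delta$ for the probability simplex. The Hellinger divergence is $\mathrm{He}(p,c)=\|\sqrt p-\sqrt c\|_2^2$. For nonempty $T\subseteq\mathbb F_2^m$, $\dim T$ is the dimension of its affine hull. Given distributions $f=(f_1,\dots,f_m)$ on a finite set, which we identify with their product, and a word $u$, put

$$\mathrm{cost}_f^{I}(u)=\sum_{i\notin I}\lg\frac1{f_i(u_i)},\qquad \mathrm{cost}_f(u)=\mathrm{cost}_f^{\emptyset}(u).$$

## 2 Information Geometry

This section develops the geometric facts behind both the algorithm and the reduction. The first says that a center can be moved a short Hellinger distance, provided that none of its coordinates shrinks much.

**Lemma 1** *For $p,c,c'\in\Delta$ we have $\mathrm{He}(p,c)\le \mathrm{KL}(p,c)$. If $c'\ge c/2$ coordinatewise, then*
$$\mathrm{KL}(p,c')\le 50\,(\mathrm{KL}(p,c)+\mathrm{He}(c,c')).$$

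**Proof:** KL is the sum over coordinates of $G(x,y)=x\ln(x/y)-x+y$. The inequality $\ln t\le t-1$ gives
$$(\sqrt x-\sqrt y)^2\le G(x,y)\le (x-y)^2/y,$$
and the first claim follows. Now let $y'\ge y/2$. If $x\le16y'$, then
$$G(x,y')\le25(\sqrt x-\sqrt{y'})^2\le 50\big(G(x,y)+(\sqrt y-\sqrt{y'})^2\big).$$
Otherwise $x>8y$, and $G(x,y')\le x\ln(2x/y)\le3x(\ln(x/y)-1)\le 3G(x,y)$. ■

**Words with Erasures:** Let $h$ be a sufficiently large even integer and let $Q=2^h$. Let $b\ge 2Q$ be odd, and set
$$\Sigma=\mathbb F_2^h,\qquad m=Qb .$$
Our alphabet is $[m]\times\Sigma$, so $d=Q^2b$. For $u\in\Sigma^m$ and $I\subsetneq[m]$, let $p^{u,I}$ be uniform on $\{(i,u_i):i\notin I\}$. Write $p^u=p^{u,\emptyset}$.

For $c\in\Delta$, let $c_i$ be the conditional law of the second component given that the first is $i$. It is arbitrary if $i$ has probability zero. We write $\mathrm{cost}_c$ for the cost under $(c_1,\dots,c_m)$.

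**Lemma 2** *If $|I|=b$, then $\mathrm{KL}(p^{u,I},p^u)\le2/Q$. For all $I$ and $c$,*
$$\mathrm{cost}^I_c(u)\le 2m\,\mathrm{KL}(p^{u,I},c).$$

**Proof:** The first divergence equals $\ln\frac{Q}{Q-1}$. By the chain rule, the second is at least $\frac1{m-|I|}\sum_{i\notin I}\ln(1/c_i(u_i))$. ■

**Example 1** *Fix $u$. All ways of erasing $b$ symbols of $u$ can share a center at cost $2/Q$. Now consider the words $u'$ obtained by changing at most $b$ symbols. Each has $\mathrm{He}(p^{u'},p^u)\le2/Q$. There are at least $Q^b$ of them, so for every $c$ one has $\mathrm{cost}_c(u')\ge hb$, and therefore $\mathrm{KL}(p^{u'},c)\ge h/(2Q)$.*

We will turn this factor of order $h$ into a computational gap. To do so, we restrict the words to a code in which no product distribution makes many words likely.

Call $T\subseteq\mathbb F_2^m$ *$B$-spread* if, for every nonempty $T'\subseteq T$, at least $B\dim T'$ coordinates are nonconstant on $T'$.

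**Lemma 3** *Let $f$ be a product distribution on $\mathbb F_2^m$. If $T$ is $B$-spread and $\mathrm{cost}_f(u)\le t$ for all $u\in T$, then $|T|\le2^{8t/B}$.*

**Proof:** Let $a=t/B$. Distinct $u,u'\in T$ differ in at least $B$ coordinates, so $f(u)f(u')\le4^{-B}$. Hence $|T|\le1$ if $a<1$, and we may assume $a\ge1$.

Translate and reorder the coordinates so that $\theta_i=f_i(1)$ satisfies $1/2\ge\theta_1\ge\theta_2\ge\cdots$. If $T$ is nonempty, then $\prod_i(1-\theta_i)\ge2^{-t}$. Thus $\sum_i\theta_i\le t$ and $\theta_i\le t/i$. Every $u\in T$ satisfies
$$|\mathrm{supp}\,u|\le\sum_{i\in\mathrm{supp}\,u}\lg(1/\theta_i)\le t .$$

Start with $T$ and repeat the following step while the current set has dimension $w>4a$. Among its nonconstant coordinates of index greater than $wB/2$, choose one uniformly. Keep only the words that vanish there. There are at least $wB/2$ choices, and each one lowers the dimension. The final set has at most $2^{4a}$ words.

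Fix $u\in T$. A step at dimension $w$ removes $u$ with probability at most
$$x_w=\frac{2\,|\{i\in\mathrm{supp}\,u:\ i>wB/2\}|}{wB}\le\frac{2a}{w}<\frac12 .$$
If there are integers $w$ with $4a<w<2i/B$, the sum of their reciprocals is at most $\ln\frac{2i/B}{3a}\le\ln(1/\theta_i)$. Consequently
$$\sum_{w>4a}x_w\le\frac2B\sum_{i\in\mathrm{supp}\,u}\ln(1/\theta_i)\le2a .$$
No dimension occurs twice, so $u$ survives with probability at least $\prod_{w>4a}(1-x_w)\ge4^{-2a}$. Taking the expected size of the final set gives $|T|\,2^{-4a}\le2^{4a}$. ■

We next construct the code. Set $B=b/16$ and $D=hb/40$. We identify a binary vector $\phi$ with its support.

**Lemma 4** *In randomized time $2^{O(m)}$ one can produce a linear code $\mathcal C\subseteq\mathbb F_2^m$ and a set $\Phi\subseteq\mathcal C$ of words of weight $b$ such that, with probability at least $0.99$:*

*(a) $|\Phi|\ge2^{b-1}$, and $|\phi\cap\phi'|<4b/h$ for distinct $\phi,\phi'\in\Phi$.*

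*(b) For every product distribution $f$, the set $\{u\in\mathcal C:\mathrm{cost}_f(u)\le D\}$ is $B$-spread.*

*(c) For every product distribution $f$, there is a subspace $W\subseteq\mathcal C$ of dimension at most $2Q$ such that $u\in W+\{0,\phi\}$ whenever $u\in\mathcal C$, $\phi\in\Phi$ and $\mathrm{cost}_f^{\phi}(u)\le D$.*

**Proof:** Let $\rho=hb/2$, and let $\mathcal C$ be the kernel of a uniformly random $\rho\times m$ matrix. A fixed subspace of dimension $w$ lies in $\mathcal C$ with probability $2^{-\rho w}$. Independently, let $\Phi_0$ be a uniformly random set of $2^{\rho+b}$ words of weight $b$. Such sets exist because $\binom mb\ge Q^b=2^{2\rho}$. Put $\Phi=\Phi_0\cap\mathcal C$. Each failure probability below tends to zero as $h$ grows, uniformly in $b\ge2Q$.

*Part (a).* Given $\Phi_0$, the events $\phi\in\mathcal C$ are pairwise independent. By Chebyshev's inequality, $|\Phi|<2^{b-1}$ has probability at most $2^{2-b}$. Two distinct random $b$-sets share at least $4b/h$ elements with probability at most $2^bQ^{-4b/h}=2^{-3b}$. So the expected number of such pairs in $\Phi$ is at most $2^{-b}$.

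*Discretizing $f$.* A *profile* is a pair $(z,\ell)\in\mathbb F_2^m\times[h]^m$ with $\sum_i2^{-\ell_i}\le2D$. A word $u$ *fits* the profile if $\sum_{i:u_i\ne z_i}\ell_i\le D$. The number of fitting words is at most
$$2^D\prod_i(1+2^{-\ell_i})\le2^De^{2D}\le2^{4D}.\tag{1}$$

Given $f$, let $z$ be a most likely word, and put $\theta_i=1-f_i(z_i)$ and $\ell_i=\min(h,\lfloor\lg(1/\theta_i)\rfloor)$. Suppose that $\mathrm{cost}^I_f(u)\le D$ for some $u$ and some $|I|\le b$. Then $\sum_i\theta_i\le D\ln2+b/2$, so
$$\sum_i2^{-\ell_i}\le m/Q+2\sum_i\theta_i\le 2b+2D\ln 2\le2D .$$
Thus $(z,\ell)$ is a profile, and every such $u$ agrees outside $I$ with a fitting word.

*Part (b).* If (b) fails, then for some $w\ge1$ there are affinely independent codewords $u^0,\dots,u^w$ that fit one profile and agree outside a set $Z$ with $|Z|<wB$. The number of choices for $Z$ and $\ell|_Z$ is at most
$$\sum_{j\le wB}\binom mj h^j\le Q^{2wB}(1+h/Q^2)^m\le2^{whb/8+b}.$$
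Given these, the count (1) leaves at most $2^{4D}$ choices for each $(u^j+z)|_Z$. These restrictions determine the $w$ independent vectors $u^j+u^0$, all of which must lie in $\mathcal C$. The failure probability is therefore at most
$$\sum_{w\ge1}2^{whb/8+b+4D(w+1)-\rho w}\le\sum_{w\ge1}2^{\,b-whb/6}.$$

*Part (c).* Start with $W_0=\{0\}$. As long as some pair $(u^j,\phi^j)$ violates the conclusion for $W_{j-1}$, let $W_j=\mathrm{span}(W_{j-1},u^j,\phi^j)$. If (c) fails, this continues for $Q$ steps.

Fix $\Phi_0$ and a profile. We sum $2^{-\rho\dim W_Q}$ over all sequences of $Q$ pairs in which $\phi^j\in\Phi_0$, the word $u^j$ agrees with a fitting word outside $\phi^j$, and $u^j\notin W_{j-1}+\{0,\phi^j\}$. Given $\phi^j$, there are at most $2^{4D+b}$ choices for $u^j$. There are two cases for $\phi^j$.

- If $\phi^j\notin W_{j-1}$, it has at most $2^{\rho+b}$ choices and the dimension rises by two.
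- If $\phi^j\in W_{j-1}$, it has at most $2^{2Q}\le2^b$ choices and the dimension rises by one.

Each step thus contributes a factor of at most $2^{4D+2b+1-\rho}\le2^{-hb/4}$. There are at most $(2h)^{Qb}$ profiles, so the failure probability is at most $(2h\,2^{-h/4})^{Qb}$. ■

From now on, $\mathcal C$ and $\Phi$ are assumed to satisfy (a)–(c).

**Definition 5** *A* point *is a word $u\in\Sigma^m$ whose $h$ binary components $u^{(1)},\dots,u^{(h)}$ all lie in $\mathcal C$. The* line *through $u$ in direction $\phi\in\Phi$ is $X=\{u+y\phi:y\in\Sigma\}$, where $y\phi$ equals $y$ on $\phi$ and $0$ elsewhere. Its distribution is $p^X=p^{u,\phi}$, which does not depend on the choice of $u\in X$.*

Let $M$ be the number of points and let $q=|\Phi|$. Every line has $Q$ points and every point is on $q$ lines, so there are $Mq/Q$ lines. Two points of a line differ exactly on its direction, so distinct lines share at most one point.

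Classify points by the value $\sum_iu_i\in\Sigma$. Since $b$ is odd, every line meets each of the $Q$ classes exactly once. Each class therefore has $M/Q$ points.

**Properties of Cluster Centers:** By Lemma 2, the center $p^u$ serves every line through $u$ at cost at most $2/Q$. The next lemma shows that a center with $\Omega(h)$ times this budget can do little more.

**Lemma 6** *For every $\beta>0$ there is $\epsilon>0$ such that the following holds for large $h$. For every $c\in\Delta$, some set $T_c$ of at most $Q^\beta$ points meets all but at most $Q^{2Q}$ of the lines $X$ with $\mathrm{KL}(p^X,c)\le\epsilon h/Q$.*

**Proof:** Choose $\sigma>1$ with $\sum_{j\ge1}j^{-\sigma}\le2^{\beta/2}$, and let $\epsilon=\min(1/200,\ \beta/(1280\sigma))$. Call the lines in the statement *served*. Let $T_c$ consist of the points that lie on at least two served lines. By Lemma 2, a served line through $u$ in direction $\phi$ satisfies
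$$\mathrm{cost}_c^\phi(u)\le2\epsilon hb\le D.\tag{2}$$

*Few served lines miss $T_c$.* For each $r\in[h]$, apply Lemma 4(c) to the marginals of $c_1,\dots,c_m$ on bit $r$, and call the resulting subspace $W^{(r)}$. Passing to marginals cannot increase the cost in (2). Hence every served line contains a point of $W^{(1)}\times\dots\times W^{(h)}$. This set has at most $2^{2Qh}=Q^{2Q}$ points, and each of its points outside $T_c$ is on at most one served line.

*The set $T_c$ is small.* Define distributions on $\Sigma$ by $f_i(y)=(1-1/Q)c_i(y)+1/Q^2$. Then
$$\lg(1/f_i(y))\le\min\{2h,\ \lg(1/c_i(y))+2/Q\}.$$
Let $u\in T_c$ lie on served lines in directions $\phi\ne\phi'$. We use (2) outside $\phi\cap\phi'$ and Lemma 4(a) inside it, and obtain
$$\mathrm{cost}_f(u)\le4\epsilon hb+2b+\frac{4b}h\cdot2h\le5\epsilon hb\le D.$$

Reveal $u^{(1)},\dots,u^{(h)}$ in order. Conditioned on the earlier components, the law of the next one under $f$ is a product distribution on $\mathbb F_2^m$. The $h$ conditional costs are nonnegative and add up to $\mathrm{cost}_f(u)$.

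For fixed earlier components, list the codewords of conditional cost at most $D$ in order of their costs $t_1\le t_2\le\cdots$. Lemmas 3 and 4(b) give $j\le2^{128t_j/b}$. Therefore
$$\sum_j2^{-128\sigma t_j/b}\le\sum_jj^{-\sigma}\le2^{\beta/2}.$$
Applying this to each component, from last to first, yields
$$\sum_{u\in T_c}2^{-128\sigma\,\mathrm{cost}_f(u)/b}\le2^{\beta h/2}.$$
Every term is at least $2^{-640\sigma\epsilon h}\ge2^{-\beta h/2}$. So $|T_c|\le Q^\beta$. ■

## 3 Minimizing Maximum Distortion on Small Alphabets

Before proving hardness, we show that the logarithmic loss can be removed with enough time in $d$. We count arithmetic operations and evaluations of elementary functions at unit cost.

**Theorem 7** *$\mathrm{MMC}_{\mathrm{KL}}$ can be approximated within an absolute constant in time $2^{2^{O(d\log d)}}\mathrm{poly}(n)$.*

The algorithm cuts the vectors $\sqrt{p^j}$ by a grid and solves each cell by exhaustive search. This at most doubles the number of centers. It then merges nearby centers in pairs.

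**Proof:** Run the $O(\log d)$-approximation of [3, Theorem 17]. If its cost is zero, we are done. Otherwise, since $\mathrm{OPT}\le\ln d$, repeated halving gives $O(\log d)$ guesses $R\le\ln d$, one of which has $\mathrm{OPT}\le R\le2\,\mathrm{OPT}$. We try them all and return the best solution with at most $k$ centers. Consider the correct guess, and fix an optimal clustering.

*Candidate centers.* Let $\eta=\min(\sqrt R,1)/(3\sqrt d)$. For nonzero $y\in\eta\mathbb Z_{\ge0}^d$, let $c^y=(y_i^2/\|y\|_2^2)_i$. Given an optimal center $c$, round $\sqrt c$ up to such a $y$. Then $1\le\|y\|_2\le4/3$, so $c^y\ge c/2$. Also $\mathrm{He}(c,c^y)\le(2\eta\sqrt d)^2\le R$. By Lemma 1, every $p$ in the cluster of $c$ satisfies
$$\mathrm{KL}(p,c^y)\le100R,\qquad\|\sqrt p-y\|_\infty\le2\sqrt R.$$

*Cutting.* Join two inputs if their Hellinger divergence is at most $4R$. Each optimal cluster lies within one component of this graph, and we treat components separately. Consider a component containing $k'$ optimal clusters.

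Partition $\mathbb R^d$ into half-open cubes of side $4d\sqrt R$, with offset in $2\sqrt R\,\{0,\dots,2d-1\}^d$. The square roots of the members of an optimal cluster span at most $2\sqrt R$ in each coordinate. For a random offset, they therefore meet at most $(1+1/(2d))^d<2$ cells in expectation.

There are $2^{O(d\log d)}$ vectors $y$ within $\ell_\infty$-distance $2\sqrt R$ of a cell. For each occupied cell, find a smallest set of the corresponding centers $c^y$ that serves the cell's inputs from this component at cost $100R$. For the best offset, this splits the component into $t\le2k'$ nonempty groups, each with a center of cost at most $100R$.

*Merging.* Contract the groups and take a rooted spanning tree of the resulting connected graph. Repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling. This pairs all groups but at most one, and paired groups are at distance at most two in the tree. Their centers $c,c'$ satisfy
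$$\sqrt{\mathrm{He}(c,c')}\le(10+2+20+2+10)\sqrt R.$$
Replace them by $(c+c')/2$, whose Hellinger divergence from either is at most $\mathrm{He}(c,c')$. By Lemma 1, the cost remains $O(R)$. The component now uses $\lceil t/2\rceil\le k'$ centers. ■

## 4 Hardness Results

We now prove our main theorem. The algorithms in it may be randomized with bounded error, and $s$ denotes the length of an NP instance.

**Theorem 8** *There is an absolute constant $\epsilon_0>0$ such that the following statements about $\mathrm{MMC}_{\mathrm{KL}}$ hold for every fixed $\delta\in(0,1)$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has a constant ratio.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{O((\log s)^{1+\delta})})$, no polynomial-time algorithm has ratio $\epsilon_0\delta\lg d$ for all large $d$.*
3. *Unless 3-SAT has a randomized algorithm running in time $2^{s^{o(1)}}$, no algorithm running in time $2^{2^{d^{1-\delta}}}\mathrm{poly}(n)$ has ratio $\epsilon_0\delta\lg d$ for all large $d$.*

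The hypothesis of part 3 follows from the randomized ETH. All three parts come from one reduction, which tolerates extra centers as well.

**Theorem 9** *There are absolute constants $\beta,\epsilon>0$ and a randomized reduction with the following properties. Its input is a 3-CNF formula of size $s\ge2$ and a sufficiently large even integer $h$. Let $Q=2^h$. In time $2^{O(d)}$ it outputs an integer $k$ and at most $2^d$ distributions on $d$ symbols, where $\lg s\le d=O(Q^4\log s)$. With probability at least $0.9$:*

- *if the formula is satisfiable, then $k$ centers achieve cost at most $2/Q$;*
- *otherwise, every set of at most $Q^\beta k$ centers has cost greater than $\epsilon h/Q$.*

By Lemma 6, clustering the distributions $p^X$ is essentially the problem of hitting lines with points. We make that problem hard by labelling the points randomly with the vertices of a hard hypergraph, and keeping the lines whose labels include a hyperedge.

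### 4.1 Covering Hypergraphs

A *cover* of a hypergraph is a set of vertices that meets every hyperedge. We need a gap that is polynomial in the size of the hyperedges. This is known, and we recall the reduction of Lund and Yannakakis [12] in order to track the parameters.

**Lemma 10** *There is $\beta>0$ such that, for large $h$, a formula of size $s$ can be transformed in time $s^{O(h)}2^{O(Q)}$ into an integer $\kappa\ge1$ and a hypergraph on a set $V$ of $N$ vertices, with hyperedges of size at most $Q/2$. If the formula is satisfiable, there is a cover of size $\kappa$. Otherwise every cover has more than $Q^{3\beta}\kappa$ vertices. Moreover,*
$$\max(s^h,\ Q^{1+3\beta}\kappa)\le N\le s^{O(h)}.$$

**Proof:** We use the following standard consequence of the PCP and parallel repetition theorems [2, 13]. For every $t\ge1$, in time $s^{O(t)}$, one can construct a regular bipartite multigraph, a label set $\Lambda$ of size $2^{O(t)}$, and maps $\pi_e:\Lambda\to\Lambda$ for its edges. An edge $e=(x,y)$ is satisfied if $\pi_e$ sends the label of $x$ to the label of $y$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a $2^{-\Omega(t)}$ fraction.

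Choose $t=\Theta(h)$ so that $|\Lambda|\le Q/4$. Let $\kappa$ be the number of nodes, and take the node-label pairs as vertices. For each edge $e=(x,y)$ and each $S\subseteq\Lambda$, create the hyperedge
$$\{(x,a):\pi_e(a)\notin S\}\cup\{(y,a):a\in S\}.$$
A labelling that satisfies every edge is a cover of size $\kappa$.

Conversely, a cover of size at most $g\kappa$ gives each node $x$ a set of labels $A_x$. Taking $S=\pi_e(A_x)$ shows that $\pi_e(A_x)\cap A_y\ne\emptyset$ for every edge. By regularity, at least half of the edges have $|A_x|+|A_y|\le4g$. Choosing labels at random from these sets satisfies an expected fraction of at least $1/(8g^2)$. In the unsatisfiable case this forces $g>Q^{3\beta}$ for a suitable $\beta$.

Finally, add isolated vertices to obtain the lower bound on $N$. ■

### 4.2 Random Labels

Let $b$ be the least odd integer that is at least $11Q\lg N$, and take the points and lines of Definition 5. Then
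$$M\ge q\ge N^{10Q},\qquad N\ge Q.$$
Give each point $u$ an independent uniform label $\lambda(u)\in V$. A line is *selected* if its set of labels contains a hyperedge.

A set of points hitting the selected lines may depend on the labels in an arbitrary way. We deal with this by approximating all such sets by a small family that is fixed in advance.

A *list assignment* $L$ gives each point a set $L(u)\subseteq V$. A line $X$ is *feasible* for $L$ if one can choose an element of $L(u)$ for every $u\in X$ so that the chosen vertices contain a hyperedge. In particular, all lists on a feasible line are nonempty. Let $\mathrm{val}(L)$ be the fraction of all lines that are feasible.

**Lemma 11** *There is a family $\mathcal K$ of at most $e^{M/(64N)}$ list assignments, each of value less than $1/2$, with the following property. If $L_0$ has lists of size at most one and $\mathrm{val}(L_0)\le N^{-3Q-3}$, then some $K\in\mathcal K$ has $L_0(u)\subseteq K(u)$ for all but at most $M/(16N)$ points.*

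**Proof:** Let $P_1,\dots,P_Q$ be the classes of points. Put $\gamma=N^{-3}$ and $\tau_j=N^{3(j-Q-1)}$. Given $L_0$, we construct $L_1,\dots,L_Q$ so that $L_j$ differs from $L_{j-1}$ only on $P_j$ and $\mathrm{val}(L_j)\le\tau_j$. Below, $\mathbb E_u$ denotes the average over $u\in P_j$.

For $u\in P_j$ and $v\in V$, consider the lines through $u$ that are feasible for $L_{j-1}$ once the list of $u$ is replaced by $\{v\}$. Let $a(u,v)$ be their number divided by $q$.

Form $R_j$ by sampling each point of the later classes independently with probability $\gamma$. Among the lines just considered, count those whose $Q-j$ later points all lie in $R_j$. Let $\hat a(u,v)$ be this count divided by $q\gamma^{Q-j}$.

The lines through $u$ are disjoint outside $u$. So $\hat a(u,v)$ has mean $a(u,v)$ and variance at most $\gamma^{-Q}/q\le N^{-7Q}$. By Markov's inequality, we can fix $R_j$ so that
$$|R_j|\le3\gamma M,\qquad \mathbb E_u\sum_{v\in V}|\hat a(u,v)-a(u,v)|\le3N^{1-7Q/2}\le\tau_0 .$$
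For $u\in P_j$, define
$$L_j(u)=\{v:\hat a(u,v)\le32N\tau_{j-1}\}.$$
Every line meets $P_j$ exactly once, so
$$\mathrm{val}(L_j)\le\mathbb E_u\sum_{v\in L_j(u)}a(u,v)\le32N^2\tau_{j-1}+\tau_0\le\tau_j .$$
On $P_j$, the lists of $L_{j-1}$ are those of $L_0$ and have size at most one. Hence
$$\mathbb E_u\sum_{v\in L_0(u)}\hat a(u,v)\le\mathrm{val}(L_{j-1})+\tau_0\le2\tau_{j-1}.$$
It follows that $L_0(u)\not\subseteq L_j(u)$ for at most a $1/(16N)$ fraction of $P_j$. Thus $K=L_Q$ has the required containment, and $\mathrm{val}(K)\le N^{-3}<1/2$.

Let $\mathcal K$ consist of all assignments obtained in this way. Step $j$ uses only the new lists on the earlier classes, the set $R_j$, and $L_0|_{R_j}$. By induction, $K$ is determined by the $Q$ pairs $(R_j,L_0|_{R_j})$. Therefore
$$|\mathcal K|\le\Big(\sum_{i\le3\gamma M}\binom Mi(N+1)^i\Big)^Q\le e^{16Q\gamma M\ln N}\le e^{M/(64N)},$$
since $N\ge Q$ is large. ■

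**Lemma 12** *Suppose every cover has more than $\kappa'$ vertices, where $1\le\kappa'\le N/Q$. With probability at least $1-e^{-M/(64N)}$ over the labels, every set $T$ of fewer than $\kappa'M/(16N)$ points misses more than $N^{-3Q-3}\cdot Mq/Q$ selected lines.*

**Proof:** Fix $K\in\mathcal K$. We first show that a line $X$ is feasible for $K$ if
$$\sum_{u\in X}|V\setminus K(u)|\le\kappa'Q/2.\tag{3}$$
The right side is less than $N$, so all lists on $X$ are nonempty. At most $\kappa'$ vertices are absent from $Q/2$ or more of these lists. They do not form a cover, so some hyperedge avoids them. Each vertex of that hyperedge is in more than $Q/2$ of the lists, and it has at most $Q/2$ vertices. We can therefore assign its vertices greedily to distinct points of $X$, and choose arbitrarily at the other points.

Since $\mathrm{val}(K)<1/2$, more than half of the lines violate (3). All points are on equally many lines, so averaging gives
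$$\sum_u|V\setminus K(u)|\ge\kappa'M/4 .$$
The number of points with $\lambda(u)\notin K(u)$ thus has mean at least $\kappa'M/(4N)$. By the Chernoff bound, it is at least $\kappa'M/(8N)$ except with probability $e^{-M/(32N)}$. The family $\mathcal K$ does not depend on the labels. So with the stated probability, this lower bound holds for every $K\in\mathcal K$.

Now suppose $T$ misses at most $N^{-3Q-3}Mq/Q$ selected lines. Set $L_0(u)=\emptyset$ on $T$ and $L_0(u)=\{\lambda(u)\}$ elsewhere. The feasible lines are exactly the selected lines that miss $T$, so Lemma 11 provides some $K\in\mathcal K$. At most $M/(16N)$ points outside $T$ have $\lambda(u)\notin K(u)$. Hence
$$|T|\ge\frac{\kappa'M}{8N}-\frac M{16N}\ge\frac{\kappa'M}{16N}.\qquad■$$

### 4.3 Unrestricted Centers

We can now combine the geometry with the labelling.

**Proof of Theorem 9:** Take $\beta$ from Lemma 10 and the corresponding $\epsilon$ from Lemma 6. Construct the hypergraph, the code and the labels. Output the distributions $p^X$ of all selected lines, together with
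$$k=\lfloor2\kappa M/N\rfloor.$$
Here $d=Q^2b=\Theta(Q^3h\log s)$. There are at most $2^{(h+1)m}\le2^d$ lines, and the construction takes time $2^{O(d)}$. Assume that the conclusions of Lemma 4 hold.

Suppose the formula is satisfiable, and fix a cover of size $\kappa$. By the Chernoff bound, at most $k$ points have their label in this cover, except with probability $e^{-M/(3N)}$. These points meet every selected line. By Lemma 2, their distributions $p^u$ form a solution of cost at most $2/Q$.

Suppose the formula is unsatisfiable, and assume the conclusion of Lemma 12 with $\kappa'=Q^{3\beta}\kappa$. Consider a solution of cost at most $\epsilon h/Q$ that uses at most $Q^\beta k\le M$ centers. Let $T$ be the union of their sets $T_c$ from Lemma 6. For large $h$,
$$|T|\le Q^{2\beta}\cdot\frac{2\kappa M}N<\frac{\kappa'M}{16N}.$$
The number of selected lines missing $T$ is at most $MQ^{2Q}$. This is at most $N^{-3Q-3}Mq/Q$, because $q\ge N^{10Q}$ and $Q\le N$. We have contradicted Lemma 12. ■

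**Proof of Theorem 8:** An algorithm with ratio at most $\epsilon h/4$ distinguishes the two cases of Theorem 9. Its solution costs at most $\epsilon h/(2Q)$ in the first case and more than $\epsilon h/Q$ in the second.

For part 1, take $h$ to be a sufficiently large constant. Then $d=O(\log s)$, and the reduction runs in polynomial time.

For parts 2 and 3, let $h$ be the largest even integer not exceeding $(\delta/4)\lg\lg s$. Then $d=O((\log s)^{1+\delta})$, and $h\ge(\delta/10)\lg d$ for large $s$. With $\epsilon_0=\epsilon/40$, the ratio $\epsilon_0\delta\lg d$ is at most $\epsilon h/4$.

A polynomial-time algorithm with this ratio decides 3-SAT in randomized time $2^{O(d)}$, which proves part 2. For part 3, note that
$$d^{1-\delta}=O\big((\log s)^{1-\delta^2}\big)=o(\log s).$$
The total running time $2^{2^{d^{1-\delta}}}2^{O(d)}$ is therefore $2^{s^{o(1)}}$. ■
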